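\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{\bf A simpler convergence proof for the ASSS method for a class of two-by-two block complex linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill\\
{\bf Abstract.} Salkuyeh's ASSS iteration solves a two-by-two block complex system from time-periodic parabolic optimal control. We reprove his bound on the spectral radius, and with it convergence for every positive iteration parameter, when the mass matrix is symmetric positive definite and the stiffness matrix is symmetric positive semidefinite. The proof squares one block matrix and then takes lengths in the two half-steps applied to an eigenvector. It uses no similarity transformation, no matrix norm and no explicit formula for the scaling matrix of the method. It gives the modulus of each eigenvalue of the iteration matrix by an identity, which also shows, under the same assumptions, that this modulus is at least $1/2$.

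\noindent\hrulefill

\section{Introduction}\label{Sec1}

Let $\Omega$ be a bounded Lipschitz domain and let $\nu>0$. We start from the control problem
\[
\min_{y,u}\ \frac12\int_0^T\!\!\int_\Omega \left(|y-y_d|^2+\nu|u|^2\right)dx\,dt
\qquad\text{s.t.}\quad \partial_t y-\Delta y=u,
\]
where $y$ vanishes on $\partial\Omega$ and both $y$ and $u$ are $T$-periodic in time. For a target $y_d(x)e^{i\omega t}$ with real frequency $\omega$, finite element discretization and elimination of the control lead to (see \cite{Krendl,ASSS})
\begin{equation}\label{Sys}
\begin{pmatrix}
M & \sqrt{\nu}(K-i\omega M)\\
\sqrt{\nu}(K+i\omega M) & -M
\end{pmatrix}
\begin{pmatrix}\bar y\\ \bar q\end{pmatrix}
=\begin{pmatrix}M\bar y_d\\ 0\end{pmatrix}.
\end{equation}
Here $M,K\in\mathbb{R}^{m\times m}$ are the mass and stiffness matrices, $\bar y$ and $\bar y_d$ are the discrete state and target, and $\bar q$ is a scaled Lagrange multiplier.

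In \cite{Krendl}, Krendl, Simoncini and Zulehner constructed block preconditioners for \eqref{Sys}. Zheng, Zhang and Zhu \cite{BAS} introduced the block alternating splitting iteration, which converges when its parameter satisfies $\alpha\ge\nu\omega^2/2$. Starting from a real formulation in the manner of Zeng \cite{Zeng}, Salkuyeh \cite{ASSS} proposed the Alternating Symmetric positive definite and Scaled symmetric positive semidefinite Splitting (ASSS) iteration. His main theorem \cite[Theorem 1]{ASSS} bounds its spectral radius by an explicit number $\gamma(\alpha)<1$, for all $\alpha>0$ and all symmetric positive definite $M$ and $K$. Salkuyeh and Pourbagher \cite{BASI} later obtained the corresponding bound in complex arithmetic.

The proofs in \cite{ASSS,BASI} are the closest earlier work known to us, and both have three stages. First, a scaling matrix $\G$ is computed explicitly. It is found to be skew-symmetric (or skew-Hermitian), to have square $-I$, and to commute with the block mass and stiffness matrices. Second, a similarity transformation splits the iteration matrix into two factors, and the spectral radius is bounded by the product of their spectral norms. Third, each norm is evaluated by expanding a product of four matrices. The last two stages follow the classical analysis of the Peaceman--Rachford method \cite{PR,Varga}. Bai, Benzi and Chen \cite{MHSS} used that analysis for the modified Hermitian and skew-Hermitian splitting iteration, which has the form of ASSS with $i$ in place of $\G$.

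Here we replace the first stage by the squaring of one two-by-two block matrix, and the other two by a comparison of vector lengths. The outcome is the identity \eqref{Main}, from which the full bound of \cite{ASSS} can be read off, together with a lower bound. Comparing lengths of shifted vectors is an old device for alternating iterations, familiar from Kellogg's lemma \cite{Kellogg}. Our contribution is a more direct route to the theorem, not a new convergence mechanism.

Throughout, $\sigma(Z)$ is the spectrum and $\rho(Z)$ the spectral radius of a matrix $Z$. We write $z^*$ for the conjugate transpose, $(x;y)$ for stacked column vectors, and $I$ for identity matrices of any order.

Section \ref{Sec2} contains the method and the complete proof, which relies on none of the cited results. Section \ref{Sec3} records a consequence for the induced preconditioner, and Section \ref{Sec4} concludes.

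\section{The ASSS iteration method}\label{Sec2}

Put $a=\omega\sqrt\nu$, $s=\sqrt{1+a^2}$ and $\eta=\sqrt\nu/s$. Separating real and imaginary parts turns \eqref{Sys} into
\begin{equation}\label{Real}
(\G_1\M+\G_2\K){\bf x}=\hat{\bf b},
\end{equation}
where ${\bf x}=(\Re\bar y;\Im\bar y;\Re\bar q;\Im\bar q)$, $\hat{\bf b}=(M\Re\bar y_d;M\Im\bar y_d;0;0)$,
\[
\M=\diag(M,M,M,M),\qquad \K=\eta\diag(K,K,K,K),
\]
and, as in \cite{ASSS},
\[
\G_1=\begin{pmatrix}
I&0&0&aI\\ 0&I&-aI&0\\ 0&-aI&-I&0\\ aI&0&0&-I
\end{pmatrix},\qquad
\G_2=s\begin{pmatrix}
0&0&I&0\\ 0&0&0&I\\ I&0&0&0\\ 0&I&0&0
\end{pmatrix}.
\]
The next lemma rests on a block version of the familiar fact that a traceless Hermitian $2\times2$ matrix squares to a multiple of the identity.

\begin{lemma}\label{Lem}
The matrix $\G_1$ is invertible. Set $\G=\G_1^{-1}\G_2$. If $\alpha\in\mathbb{R}$, $H\in\mathbb{R}^{m\times m}$ is symmetric and $\cH=\diag(H,H,H,H)$, then
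\begin{equation}\label{Gram}
(\alpha I+\G\cH)^T(\alpha I+\G\cH)=\alpha^2I+\cH^2 .
\end{equation}
\end{lemma}

\begin{proof}
By inspection,
\[
\cN:=\alpha\G_1+\G_2\cH=\begin{pmatrix}\alpha I&F^T\\ F&-\alpha I\end{pmatrix},
\qquad
F=\begin{pmatrix}sH&-a\alpha I\\ a\alpha I&sH\end{pmatrix}.
\]
Since $F^TF=FF^T=a^2\alpha^2I+s^2\diag(H^2,H^2)$ and $1+a^2=s^2$,
\[
\cN^T\cN=\diag(\alpha^2I+F^TF,\ \alpha^2I+FF^T)=s^2(\alpha^2I+\cH^2).
\]
The case $\alpha=1$, $H=0$ says that $\G_1^T\G_1=s^2I$, so $\G_1$ is invertible. Substituting $\cN=\G_1(\alpha I+\G\cH)$ and cancelling $s^2$ gives \eqref{Gram}.
\end{proof}

With ${\bf b}=\G_1^{-1}\hat{\bf b}$, the system \eqref{Real} becomes
\begin{equation}\label{Scaled}
\B{\bf x}\equiv(\M+\G\K){\bf x}={\bf b}.
\end{equation}
For $\alpha>0$, the ASSS iteration of \cite{ASSS} is
\begin{equation}\label{Iter}
\left\{
\begin{aligned}
(\alpha I+\M){\bf x}^{(k+\frac12)}&=(\alpha I-\G\K){\bf x}^{(k)}+{\bf b},\\
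(\alpha I+\K){\bf x}^{(k+1)}&=(\alpha I+\G\M){\bf x}^{(k+\frac12)}-\G{\bf b},
\end{aligned}
\right.
\end{equation}
and its iteration matrix is
\[
\T_\alpha=(\alpha I+\K)^{-1}(\alpha I+\G\M)(\alpha I+\M)^{-1}(\alpha I-\G\K).
\]

Every solution of \eqref{Scaled} is a fixed point of \eqref{Iter}; we need this only to identify the limit. Indeed, \eqref{Gram} with $H=I$ and $\alpha=0,1$ gives $\G^T\G=I$ and $\G^T=-\G$, hence $\G^2=-I$. So if all three iterates in \eqref{Iter} are replaced by ${\bf x}$, the first line is \eqref{Scaled} and the second is \eqref{Scaled} multiplied by $-\G$.

\begin{theorem}\label{Thm}
Let $M$ be symmetric positive definite and $K$ symmetric positive semidefinite. Let $\alpha>0$ and $\varphi(t)=\sqrt{\alpha^2+t^2}/(\alpha+t)$, and put
\[
\delta(\alpha)=\min_{\mu\in\sigma(M)}\varphi(\mu)\min_{\lambda\in\sigma(K)}\varphi(\eta\lambda),
\qquad
\gamma(\alpha)=\max_{\mu\in\sigma(M)}\varphi(\mu)\max_{\lambda\in\sigma(K)}\varphi(\eta\lambda).
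\]
Then every eigenvalue $\tau$ of $\T_\alpha$ satisfies
\[
\tfrac12\le\delta(\alpha)\le|\tau|\le\gamma(\alpha)<1 .
\]
In particular $\rho(\T_\alpha)\le\gamma(\alpha)<1$, and \eqref{Iter} converges from every initial vector to the unique solution of \eqref{Scaled}.
\end{theorem}

\begin{proof}
Let $\T_\alpha v=\tau v$ with $0\ne v\in\mathbb{C}^{4m}$. By the definition of $\T_\alpha$, there is a vector $w$ with
\[
(\alpha I+\M)w=(\alpha I-\G\K)v,\qquad \tau(\alpha I+\K)v=(\alpha I+\G\M)w .
\]
Take squared Euclidean lengths. All the matrices are real, so Lemma \ref{Lem}, with $H=-\eta K$ and with $H=M$, gives
\begin{align*}
w^*(\alpha I+\M)^2w&=v^*(\alpha^2I+\K^2)v,\\
|\tau|^2\,v^*(\alpha I+\K)^2v&=w^*(\alpha^2I+\M^2)w .
\end{align*}
The first equation shows that $w\neq0$, and the two together give
\begin{equation}\label{Main}
|\tau|^2=\frac{w^*(\alpha^2I+\M^2)w}{w^*(\alpha I+\M)^2w}\cdot
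\frac{v^*(\alpha^2I+\K^2)v}{v^*(\alpha I+\K)^2v}.
\end{equation}
Let $w_j$ be the coordinates of $w$ in an orthonormal eigenbasis of $\M$, with eigenvalues $\mu_j\in\sigma(M)$. The first quotient is the mean of the numbers $\varphi(\mu_j)^2$ with weights $(\alpha+\mu_j)^2|w_j|^2$. Likewise, the second is a weighted mean of the numbers $\varphi(\eta\lambda)^2$, $\lambda\in\sigma(K)$. Hence $\delta(\alpha)\le|\tau|\le\gamma(\alpha)$. For $t\ge0$,
\[
\varphi(t)^2=1-\frac{2\alpha t}{(\alpha+t)^2}\in\left[\tfrac12,1\right],
\]
and the value $1$ occurs only at $t=0\notin\sigma(M)$. Thus $\delta(\alpha)\ge\frac12$ and $\gamma(\alpha)<1$.

As $\rho(\T_\alpha)<1$, the iteration converges to its only fixed point. Solutions of \eqref{Scaled} are fixed points, so the case ${\bf b}=0$ shows that $\B$ is nonsingular, and in general the limit is $\B^{-1}{\bf b}$.
\end{proof}

\begin{remark}
For positive definite $K$, the upper bound and the convergence statement are exactly Theorem 1 of \cite{ASSS}. The semidefinite case is Remark 2 there. The matrices $M$ and $K$ need not commute. If both are multiples of the identity, then $\delta(\alpha)=\gamma(\alpha)$ and both bounds are attained. Their common value is $\frac12$ when $M=\eta K=\alpha I$.
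\end{remark}

\begin{remark}
The identity \eqref{Gram} for $H=M$ occurs inside the norm calculation of \cite{ASSS}. There it is deduced from $\G^T=-\G$, $\G^2=-I$ and $\G\M=\M\G$, after $\G_1^{-1}$ and $\G$ have been written out. Lemma \ref{Lem} obtains it directly from the unscaled blocks, and the eigenvalue bounds use no other property of $\G$.
\end{remark}

\section{The ASSS preconditioner}\label{Sec3}

We keep the assumptions of Theorem \ref{Thm}. The preconditioner associated with \eqref{Iter} in \cite{ASSS} is
\[
\cP_\alpha=\frac1\alpha(I+\G)^{-1}(\alpha I+\M)\,\G\,(\alpha I+\K).
\]
The blocks of $\G_1$ and $\G_2$ are multiples of $I$, so $\G$ commutes with $\M$. Together with $\G^{-1}=-\G$, this gives
\[
\cP_\alpha^{-1}=\alpha(\alpha I+\K)^{-1}(I-\G)(\alpha I+\M)^{-1}.
\]
Since $(\alpha I+\G\M)-\G(\alpha I+\M)=\alpha(I-\G)$, one full step of \eqref{Iter} reads ${\bf x}^{(k+1)}=\T_\alpha{\bf x}^{(k)}+\cP_\alpha^{-1}{\bf b}$. Any ${\bf x}$ is a fixed point when ${\bf b}=\B{\bf x}$, so we recover the relation $\cP_\alpha^{-1}\B=I-\T_\alpha$ of \cite{ASSS}. Theorem \ref{Thm} now yields
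\[
\sigma(\cP_\alpha^{-1}\B)\subset\{z\in\mathbb{C}:\ \delta(\alpha)\le|z-1|\le\gamma(\alpha)\}.
\]
The disk about $1$ given in \cite{ASSS} can therefore be narrowed to an annulus whose inner radius is at least $\frac12$.

\section{Conclusion}\label{Sec4}

For symmetric positive definite $M$, symmetric positive semidefinite $K$ and $\alpha>0$, the squared modulus of each eigenvalue of the ASSS iteration matrix is a product of two weighted means of numbers in $[\frac12,1]$, and the first mean is less than $1$. This proves the convergence theorem of \cite{ASSS} with its original constant, and gives a lower bound at no extra cost. The bounds require only block multiplication and the orthogonal diagonalization of a symmetric matrix.

\end{document}
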